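# WEISFEILER–LEMAN ON SURFACES: OPTIMAL DIMENSION IN LOGARITHMICALLY MANY ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how quickly the Weisfeiler–Leman (WL) algorithm identifies a graph embedded on a surface. For oriented surfaces, two incomparable results are known for the associated pebble game. Five pebbles suffice with logarithmically many rounds, and four pebbles, the optimal number, suffice with a number of rounds linear in the number of edges. We show that there is no trade-off. For graphs with $n$ vertices and arbitrary genus: (i) Four pebbles and $2\log_2 n+11$ rounds suffice, and 3-WL computes the orbits of all vertex triples within as many iterations. (ii) On unoriented, possibly non-orientable surfaces, five pebbles and $3\log_2 n+21$ rounds suffice for graphs of minimum degree at least three, while four pebbles cannot even detect orientability. The WL dimension in this setting is therefore exactly four. (iii) In both settings, more than $\log_2 n-4$ rounds can be necessary, with any number of pebbles. The main tool for (i) is the Chinese remainder theorem, applied to the rotations around a single vertex.

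## 1 INTRODUCTION

A cellular embedding of a graph on an oriented surface is described by its rotation system, which can be stored as a ternary relation on the vertices. The cost of running WL on this *rotation structure* depends on two parameters. The dimension fixes the length of the tuples that are colored. The number of iterations fixes the parallel running time, and also the number of layers of a network that simulates the algorithm. In the pebble game, these parameters become the numbers of pebbles and of rounds.

So far, each parameter has been optimized at the expense of the other. Grohe & Verbitsky (2006, Theorem 7.1) identify every rotation structure on $n$ vertices with five pebbles and fewer than $3\log n+8$ rounds. (All logarithms are binary.) De Santis et al. (2026, Theorem 5.1 and Proposition 5.3) show that four pebbles suffice and three do not. Their strategy takes up to $4m+2$ rounds on graphs with $m$ edges, a bound that is quadratic in $n$ on dense graphs.

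We (i) give a strategy with four pebbles and $2\log n+11$ rounds. It improves the round bound of De Santis et al. exponentially, and it improves both the number of pebbles and the leading constant of Grohe & Verbitsky. We (ii) remove the assumption that the surface is oriented. For the resulting *layout structures* we determine the optimal number of pebbles, which is five, and again attain it with logarithmically many rounds. We (iii) show that both round bounds are optimal up to a constant factor. For rotation structures of bounded diameter, our bound is optimal up to an additive constant. Table 1 collects the results.

**Table 1:** Pebbles and rounds that suffice for Spoiler. The WL dimension is one less than the number of pebbles. A star marks an optimal number of pebbles.

| Structure | Reference | Pebbles | Rounds |
|---|---|---|---|
| Rotation | Grohe & Verbitsky (2006) | 5 | $3\log n+8$ |
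| Rotation | De Santis et al. (2026) | 4* | $4m+2$ |
| Rotation | **Theorem 4.1** | **4*** | $2\log n+11$ |
| Dart | De Santis et al. (2026) | 3* | $4m+1$ |
| Dart | Proposition 4.3 | 3* | $\lceil\log 3n\rceil+2$ |
| Layout | **Theorem 5.1** | **5*** | $3\log n+21$ |

Sections 2 and 3 cover earlier work and definitions. Section 4 treats oriented surfaces, Section 5 treats arbitrary surfaces, and Section 6 gives the lower bound on rounds. Section 7 lists open problems. Complete proofs are in Appendices A–D.

## 2 RELATED WORK

**WL on abstract graphs of bounded genus.** When the embedding is not part of the input, the best general bound on the dimension that we know of is linear in the genus (Grohe & Kiefer, 2019). For planar graphs, the bound of three by Kiefer et al. (2019) was recently lowered to two (García et al., 2026). A constant dimension and logarithmically many iterations suffice for 3-connected planar graphs (Verbitsky, 2007) and for all planar graphs (Grohe & Kiefer, 2021). In our setting the embedding is given and the genus is unrestricted.

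**WL on embedded graphs.** Rotation structures are due to Grohe & Verbitsky (2006), whose proof assigns coordinates to the vertices relative to a pebbled edge. De Santis et al. (2026) save a pebble by tracing a word of rotations and edge reversals one letter at a time. We use both the coordinates and the description of walks by words. Our layout structures follow the layout systems that Verbitsky (2007) uses in his logarithmic-round strategy for 3-connected planar graphs.

**Techniques.** Halving a path is a standard strategy in pebble games; see Grohe & Verbitsky (2006, Lemma 5.2). Our new ingredient is a way to halve a walk when there are too few pebbles to hold the old and the new position simultaneously (Lemmas B.2 and C.2). To balance vertices of different degrees we adapt the midpoint construction of alphabetic codes (Gilbert & Moore, 1959). The lower bounds hide a twist from the pebbles, in the manner of Cai et al. (1992).

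## 3 BACKGROUND

All structures are finite. Graphs are simple and connected, with $n\ge2$ vertices, maximum degree $\Delta$ and diameter $\operatorname{diam}$. Our sharpest bound uses the parameter

$$\Lambda(G)=\max\Big\{L\cdot\sum_{j=1}^{L}\deg(v_j)\;:\;v_1,\dots,v_L\text{ is a shortest path in }G\Big\}.$$

A vertex has at most three neighbors on a shortest path, and at most two if it lies on the path. The degree sum is therefore at most $3n-L$, and

$$\Lambda(G)\le\min\{\,2n^2,\;3n(\operatorname{diam}+1),\;\Delta(\operatorname{diam}+1)^2\,\}.\tag{1}$$

**The $k$-WL algorithm.** Each $k$-tuple $\bar v$ is first colored by its atomic type. An iteration appends to this color a multiset with one entry for each element $x$. The entry consists of the atomic type of $(\bar v,x)$ and the colors of the $k$ tuples obtained by substituting $x$ into $\bar v$. The *count-free* variant uses sets instead of multisets. These are the conventions of De Santis et al. (2026), who write $k$-TWL$^{\mathcal R}$ for $k$-WL on rotation structures.

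**The pebble games.** The game $\mathrm{EF}^k(\mathcal A,\mathcal B)$ has $k$ pairs of pebbles. In each round Spoiler places or moves a pebble in either structure, and Duplicator places its partner in the other. She *survives* as long as the pebbled pairs form a partial isomorphism. In the *bijective* game, Spoiler first lifts a pair, Duplicator then announces a bijection between the universes, and Spoiler puts the pair on an element and its image.

For tuples of length at most $k$, write $\bar a\equiv_r\bar b$ if $\bar a\mapsto\bar b$ is a partial isomorphism from which Duplicator can survive $r$ further rounds of $\mathrm{EF}^k$. The structures and $k$ will be clear from context. We use two standard facts.

- The relation $\equiv_r$ is an equivalence relation and implies $\equiv_{s}$ for $s\le r$. It is preserved when corresponding entries are deleted, repeated or reordered.
- If $\bar a\equiv_{r+1}\bar b$ and the tuples have fewer than $k$ entries, then for every $x$ there is an $x'$ with $(\bar a,x)\equiv_r(\bar b,x')$. We call this *pebbling* $x$, and we call $x'$ the *response*.

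**Theorem 3.1** (Cai et al., 1992; Hella, 1996; Immerman, 1999). *Consider two structures whose relations have arity at most $k+1$, and the games with $k+1$ pebbles.*

1. *Duplicator survives $r$ rounds of $\mathrm{EF}^{k+1}$ if and only if the structures satisfy the same first-order sentences with $k+1$ variables and quantifier depth at most $r$.*
2. *If two $k$-tuples have the same color after $r$ iterations of $k$-WL, with or without counting, then they are related by $\equiv_r$.*
3. *If Duplicator survives $r+k$ rounds of the bijective game, then the multisets of $k$-WL colors agree after $r$ iterations.*

**Rotation and dart structures.** A rotation system gives each vertex $u$ a cyclic permutation $\pi_u$ of its neighborhood $N(u)$. Up to isomorphism, rotation systems correspond to cellular embeddings on closed oriented surfaces (Mohar & Thomassen, 2001). The *rotation structure* is $\mathcal R=\langle V,E,T\rangle$, where $T(u,v,a)$ means $\pi_u(v)=a$.

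A *dart* is a pair $(u,v)$ of adjacent vertices, with *tail* $u$ and *head* $v$. Writing maps on the right, put $(u,v)\sigma=(u,\pi_u(v))$ and $(u,v)\tau=(v,u)$. The *dart structure* $\mathcal D$ has the darts as its universe and the graphs of $\sigma$ and $\tau$ as its relations.

**Layout structures.** On an unoriented surface, the cyclic order at a vertex has no preferred direction. For an embedded graph of minimum degree at least three, let $F(u,v,a)$ mean that $v$ and $a$ are consecutive around $u$. Let $Q(a,u,v,b)$ mean that $a,u,v,b$ are consecutive on a facial walk, read in either direction. Then:

- $F(u,\cdot,\cdot)$ is the edge relation of a cycle on $N(u)$, called the *link* of $u$;
- $Q(a,u,v,b)$ implies $F(u,v,a)$ and $Q(b,v,u,a)$;
- for each $(u,v,a)\in F$, exactly one $b$ satisfies $Q(a,u,v,b)$.

A *layout structure* $\mathcal L=\langle V,E,F,Q\rangle$ is a connected graph with relations satisfying these conditions. The relation $Q$ determines the facial walks, and gluing a disk along each of them recovers the embedding.

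The triples $(u,v,a)\in F$ are the *flags* with *tail* $u$. Exactly two flags extend each dart $(u,v)$, and $\iota$ exchanges them. Put $(u,v,a)\sigma=(u,a,a^+)$, where $a^+$ is the neighbor of $a$ other than $v$ in the link of $u$. Put $(u,v,a)\tau=(v,u,b)$, where $Q(a,u,v,b)$ holds.

## 4 THE WL ON ORIENTED SURFACES

### 4.1 The Rotation Structure

Our main result is the following.

**Theorem 4.1.** *Let $\mathcal R$ be a rotation structure with underlying graph $G$.*

*(a) For every structure $\mathcal R'\not\cong\mathcal R$ of the same vocabulary, Spoiler wins $\mathrm{EF}^4(\mathcal R,\mathcal R')$ within*

$$\lfloor\log\Lambda(G)\rfloor+10\;\le\;\min\{\,2\log n+11,\;\ \log n+\log(\operatorname{diam}+1)+12\,\}$$

*rounds.*

*(b) Let $r=\lfloor\log\Lambda(G)\rfloor+9$. If a triple $\bar x$ in $\mathcal R$ and a triple $\bar x'$ in a rotation structure $\mathcal R'$ satisfy $\bar x\equiv_r\bar x'$ with four pebbles, then some isomorphism $\mathcal R\to\mathcal R'$ maps $\bar x$ to $\bar x'$.*

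By (1), only $O(\log\log n)$ rounds are needed when the degree and the diameter are polylogarithmic. Part (b) also bounds the time that the coloring takes to stabilize.

**Corollary 4.2.** *After $\lfloor2\log n\rfloor+10$ iterations, 3-TWL$^{\mathcal R}$, with or without counting, distinguishes an $n$-vertex rotation structure from every non-isomorphic structure. At that point its color classes are exactly the orbits of the automorphism group on triples.*

*Proof.* Apply Theorem 3.1(2). The claim on orbits follows from part (b). If two structures have the same set of colors, the colors of the constant triples give Duplicator a first move after which she survives $\lfloor 2\log n\rfloor+10$ more rounds. The structures are then isomorphic by part (a). □

We outline the proof of Theorem 4.1, which is given in Appendices A and B. A starting dart $(y_0,y_1)$ and a sequence of turns determine a walk. Spoiler wants to force Duplicator to respect its endpoint $z$. To halve the walk he would like to pebble its middle dart, but together with $y_0,y_1,z$ this takes five pebbles.

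Instead he pebbles only the middle vertex $u$, and Duplicator responds with some $u'$. For each of $y_0,y_1,z$, consider the alignments of the cyclic orders at $u$ and $u'$ under which the same outgoing darts lead to that vertex. These alignments form a coset in a cyclic group. By lifting one pebble, Spoiler can test any two of the three cosets against each other, so they must intersect pairwise. By the Chinese remainder theorem, all three intersect. A common alignment is exactly what the fifth pebble would have certified, so each halving takes four pebbles and two rounds.

### 4.2 The Dart Structure

On the dart structure a single pebble marks a whole dart, so ordinary halving applies. We record the resulting improvement of De Santis et al. (2026, Theorem 5.5).

**Proposition 4.3.** *Let $\mathcal D\not\cong\mathcal D'$ be dart structures, where $\mathcal D$ comes from a graph with $n$ vertices. Then Spoiler wins $\mathrm{EF}^3(\mathcal D,\mathcal D')$ within $\lceil\log 3n\rceil+2$ rounds.*

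## 5 THE WL ON ARBITRARY SURFACES

Without an orientation, a walk must start from a flag rather than a dart. One more pebble compensates for this.

**Theorem 5.1.** *Let $\mathcal L$ be a layout structure with $n$ vertices.*

*(a) For every structure $\mathcal L'\not\cong\mathcal L$ of the same vocabulary, Spoiler wins $\mathrm{EF}^5(\mathcal L,\mathcal L')$ within $\lfloor3\log n\rfloor+21$ rounds.*

*(b) Let $r=\lfloor3\log n\rfloor+20$. If a quadruple $\bar x$ in $\mathcal L$ and a quadruple $\bar x'$ in a layout structure $\mathcal L'$ satisfy $\bar x\equiv_r\bar x'$ with five pebbles, then some isomorphism $\mathcal L\to\mathcal L'$ maps $\bar x$ to $\bar x'$.*

The symmetries of a link now form a dihedral group, to which the Chinese remainder theorem does not apply. Appendix C replaces it with two pigeonhole arguments, both resting on the fact that a dart extends to only two flags. The next result shows that the extra pebble is necessary.

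**Proposition 5.2.** *There is a 6-regular graph on 18 vertices with an orientable and a non-orientable embedding whose layout structures are not distinguished by 3-WL.*

Arguing as for Corollary 4.2, we obtain the exact dimension.

**Corollary 5.3.** *The WL dimension of layout structures is exactly 4. After $\lfloor3\log n\rfloor+20$ iterations, 4-WL, with or without counting, identifies every $n$-vertex layout structure and has computed its orbits on quadruples.*

## 6 OPTIMALITY OF THE NUMBER OF ROUNDS

Neither counting nor additional pebbles can make the number of rounds sublogarithmic.

**Proposition 6.1.** *In each of the following classes there are, for infinitely many $n$, two non-isomorphic $n$-vertex structures on which Duplicator survives at least $\log n-4$ rounds of the bijective game with any number of pebbles:*

1. *rotation structures of trees of diameter 4;*
2. *rotation structures, and likewise layout structures, of 4-regular graphs on the torus.*

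By Theorem 3.1(3), $k$-WL needs at least $\log n-k-O(1)$ iterations on these pairs for every $k\ge3$. Thus Theorems 4.1 and 5.1 are optimal in the number of pebbles, and asymptotically within factors 2 and 3 of optimal in the number of rounds. On graphs of diameter at most a fixed constant $d\ge4$, the worst-case number of rounds for rotation structures is $\log n\pm O(1)$.

## 7 CONCLUSIONS AND FUTURE WORK

For both rotation and layout structures, the smallest complete dimension of WL already works in logarithmically many iterations, whatever the genus. We have not determined the leading constants in general. They lie in $[1,2]$ for rotation structures and in $[1,3]$ for layout structures. It would also be interesting to know on which surfaces 3-WL identifies all layout structures.

## A FRAMES AND ROUTES

This appendix treats both settings at once. In rotation structures, a *frame* is a dart and $\equiv_r$ refers to four pebbles. In layout structures, a frame is a flag and $\equiv_r$ refers to five pebbles.

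### A.1 Forced Routes

Let $H_\delta$ be the cyclic group $\langle\sigma\rangle$ of order $\delta$ for darts, and the dihedral group $\langle\sigma,\iota\rangle$ of order $2\delta$ for flags. It acts simply transitively on the frames whose tail is a given vertex of degree $\delta$. The map $\tau$ is an involution on frames that exchanges their first two entries. We number entries from 0. Entries 0 and 1 of a frame $f$ are the tails of $f$ and $f\tau$, and entry 2 of a flag is the tail of $f\sigma\tau$.

A *step* is a pair $(\delta,g)$ with $g\in H_\delta$. It acts as the partial injection $f\mapsto fg\tau$, defined when the tail of $f$ has degree $\delta$. A *route* $w=(\delta_1,g_1)\cdots(\delta_L,g_L)$ acts by composition, and its *profile* is $(\delta_1,\dots,\delta_L)$. We say that $fw$ *ends at* $z$ if it is defined and has tail $z$. For $g\in H_{\delta_1}$, the route $gw$ is obtained by replacing $g_1$ with $gg_1$. It has the same profile as $w$.

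**Definition A.1.** A route $w$ is *$r$-forced* if, for all frames $f,f'$ and vertices $z,z'$ in any two structures of the kind considered,

$$(f,z)\equiv_r(f',z')\quad\Longrightarrow\quad\big(fw\text{ ends at }z\iff f'w\text{ ends at }z'\big).$$

A sequence of degrees is *$r$-forced* if every route whose profile is a contiguous segment of it, or the reverse of such a segment, is $r$-forced. For real $r$, we mean $\lfloor r\rfloor$-forced.

By symmetry, it suffices to verify one direction of the equivalence. The empty route is 0-forced.

### A.2 Cutting a Route

Let $w=(\delta_1,g_1)\cdots(\delta_L,g_L)$ and choose a *pivot* $p$ with $2\le p\le L$. Write $w=w_{<p}\,w_*$, where $w_{<p}$ consists of the first $p-1$ steps. Define the return routes

$$w_0=(\delta_p,1)(\delta_{p-1},g_{p-1}^{-1})\cdots(\delta_2,g_2^{-1}),\qquad w_1=w_0(\delta_1,g_1^{-1}),\qquad w_2=w_0(\delta_1,g_1^{-1}\sigma).$$

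For $p=2$, this means $w_0=(\delta_2,1)$. The route $w_2$ is used only for flags.

**Lemma A.2.** *Let $e$ be a frame whose tail has degree $\delta_p$. If $e=hw_{<p}$ for a frame $h$, then $ew_i$ ends at entry $i$ of $h$. Conversely, if $ew_1$ or $ew_2$ is defined, then $e=hw_{<p}$ for some frame $h$.*

*Proof.* If $e=hg_1\tau\cdots g_{p-1}\tau$, cancellation gives $ew_0=hg_1$, $ew_1=h\tau$ and $ew_2=h\sigma\tau$. For the converse, take $h=(ew_0)g_1^{-1}$. The route $w_{<p}$ from $h$ visits in reverse order the vertices whose degrees were tested by $w_1$ or $w_2$. It is therefore defined, and it leads to $e$. □

Now suppose that $f=(y_0,y_1)$ or $f=(y_0,y_1,y_2)$, and that $fw$ ends at $y_*$. Put $e=fw_{<p}$ and let $u$ be its tail. In a second structure, fix a frame $f'$ with entries $y_i'$, and vertices $y_*'$ and $u'$. For each index $i$, including $i=*$, define

$$P_i=\{g\in H_{\delta_p}: e(gw_i)\text{ ends at }y_i\},$$

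$$X_i=\big\{\text{frames }e'\text{ with tail }u' \;:\; \{g\in H_{\delta_p}: e'(gw_i)\text{ ends at }y_i'\}=P_i\big\}.$$

By Lemma A.2 and the assumption on $fw$, every $P_i$ contains 1. In particular, $X_i\neq\varnothing$ implies $\deg u'=\delta_p$.

**Lemma A.3.** *Suppose that $(\delta_1,\dots,\delta_p)$ and $(\delta_p,\dots,\delta_L)$ are $r$-forced.*

1. *If $e'$ has tail $u'$ and $(e,y_i)\equiv_r(e',y_i')$, then $e'\in X_i$.*
2. *If $e'\in X_i$, then $X_i=e'K_i$, where $K_i=\{g:gP_i=P_i\}$ is a subgroup of $H_{\delta_p}$ contained in $P_i$.*
3. *If all the sets $X_i$ have a common element, then $f'w$ ends at $y_*'$.*

*Proof.* (1) Every route $gw_i$ is $r$-forced, because its profile is a segment, or a reversed segment, of one of the two sequences.

(2) Replacing $e'$ with $e'g$ changes the inner set in the definition of $X_i$ from $P_i$ to $g^{-1}P_i$. The inclusion $K_i\subseteq P_i$ follows from $1\in P_i$.

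(3) Let $e'$ be a common element. Since $1\in P_i$, each $e'w_i$ ends at $y_i'$. By Lemma A.2, $e'=hw_{<p}$ for a frame $h$ with entries $y_i'$, so $h=f'$. Hence $f'w=e'w_*$ ends at $y_*'$. □

### A.3 Balancing the Cuts

**Lemma A.4.** *Let $\kappa\ge2$ and $c\geq0$ be integers. Assume:*

1. *every sequence with at most $\kappa$ entries and maximum $M$ is $(c+\log M)$-forced;*
2. *if a sequence is covered by an $r$-forced prefix and an $r$-forced suffix that overlap in $\kappa-1$ entries, then it is $(r+\kappa)$-forced.*

*Then every sequence with $L$ entries and sum $S$ is $\big(c+2\kappa+\log(\kappa L^{\kappa-1}S)\big)$-forced.*

*Proof.* We may assume $L>\kappa$. Call $(\delta_j,\dots,\delta_{j+\kappa-1})$ the $j$-th *block*, let $M_j$ be its maximum, and put $\mu_j=M_j^{1/\kappa}$. Represent the blocks, in order, by consecutive real intervals of lengths $\mu_j$. The *span* of a run of consecutive blocks is the distance between the midpoints of its first and last intervals.

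We claim that the segment covered by a run of at least two blocks with span $\lambda$ is $(c+\kappa+\kappa\log2\lambda)$-forced. We use induction on the number of blocks. Consider the point halfway between the two extreme midpoints, and split the run according to whether a block's midpoint exceeds it. Both parts are nonempty.

A part with one block is $(c+\kappa\log2\lambda)$-forced by (1), since $\mu_j\le2\lambda$. A longer part has span at most $\lambda/2$, so the same bound holds by induction. The two segments overlap in $\kappa-1$ entries, and (2) proves the claim.

For the run of all blocks, $\lambda\le\sum_j\mu_j$. Hölder's inequality gives

$$\lambda^\kappa\le L^{\kappa-1}\sum_jM_j\le\kappa L^{\kappa-1}S.\qquad\square$$

### A.4 From Routes to a Bijection

**Lemma A.5.** *Let $f\equiv_{t+1}f'$ be frames. Suppose that for each vertex $v$ of the first structure there is a $t$-forced route $w_v$ such that $fw_v$ ends at $v$. Then there is a bijection $\varphi$ between the vertex sets with*

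$$(f,v)\equiv_t(f',v')\iff v'=\varphi(v).$$

*In particular, if $w$ is any $t$-forced route and $fw$ ends at $v$, then $f'w$ ends at $\varphi(v)$.*

*Proof.* Call $v$ and $v'$ partners if $(f,v)\equiv_t(f',v')$. By pebbling, every vertex of either structure has a partner. The partner of $v$ is unique, since it is the tail of $f'w_v$. If $v$ and $\tilde v$ have the same partner, then $(f,v)\equiv_t(f,\tilde v)$. Hence $fw_v$ also ends at $\tilde v$, and $\tilde v=v$. □

## B PROOFS FOR ORIENTED SURFACES

### B.1 Short Routes

**Lemma B.1.** *Every sequence with at most two entries and maximum $M$ is $(\lceil\log M\rceil+1)$-forced.*

*Proof.* We first show that if $(u,x,y)\equiv_r(u',x',y')$ and $y=\pi_u^j(x)$ with $0\le j\le2^r$, then $y'=\pi_{u'}^j(x')$. For $r=0$ this is an atomic condition. For $r>0$, pebble $\pi_u^{\lfloor j/2\rfloor}(x)$ and apply induction to both halves.

Next, let $(u,x)\equiv_r(u',x')$ be darts with $\deg u\le2^r$. Taking $y=x$ and $j=\deg u$ shows that $\deg u'$ divides $\deg u$. In particular $\deg u'\le 2^r$, so the symmetric argument gives $\deg u'=\deg u$. Together, these facts show that every step $(\delta,\sigma^j)$ is $\lceil\log\delta\rceil$-forced.

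Finally, let $s_1s_2$ be a route with two steps and put $r=\lceil\log M\rceil$. Suppose that $(d,z)\equiv_{r+1}(d',z')$ and that $ds_1s_2$ ends at $z$. Pebble the tail of $ds_1$. The response is the tail of $d's_1$, because $s_1$ is $r$-forced. The heads of these darts are the tails of $d$ and $d'$, so $(ds_1,z)\equiv_r(d's_1,z')$. Now use that $s_2$ is $r$-forced. □

### B.2 Halving with Four Pebbles

The general Chinese remainder theorem (Ore, 1952) states that finitely many congruences $x\equiv a_i \pmod{m_i}$ have a common solution if every two of them do. Hence pairwise intersecting cosets of subgroups of a finite cyclic group have a common element.

**Lemma B.2.** *If $(\delta_1,\dots,\delta_p)$ and $(\delta_p,\dots,\delta_L)$ are $r$-forced, then $(\delta_1,\dots,\delta_L)$ is $(r+2)$-forced.*

*Proof.* A segment contained in neither part has $p$ in its interior. The hypothesis passes to such segments and to their reverses. It therefore suffices to treat a route $w$ with profile $(\delta_1,\dots,\delta_L)$, where $1<p<L$.

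Let $f=(y_0,y_1)$. Suppose that $fw$ ends at $y_*$ and that $(f,y_*)\equiv_{r+2}(f',y_*')$. Pebble the tail $u$ of $e=fw_{<p}$ to obtain

$$(y_0,y_1,y_*,u)\equiv_{r+1}(y_0',y_1',y_*',u').\tag{2}$$

Define $X_0,X_1,X_*$ as in Appendix A.2, using this $u'$.

Let $i,j\in\{0,1,*\}$ be distinct. In (2), delete the entry with the third index and pebble the head of $e$. This gives a dart $e'$ with tail $u'$ such that $(y_i,y_j,e)\equiv_r(y_i',y_j',e')$. By Lemma A.3(1), $e'\in X_i\cap X_j$.

Thus $X_0,X_1,X_*$ intersect pairwise. Fix one dart with tail $u'$ and use it to identify all such darts with the cyclic group $H_{\delta_p}$. By Lemma A.3(2) the three sets are cosets, so they have a common element. By Lemma A.3(3), $f'w$ ends at $y_*'$. □

### B.3 Proof of Theorem 4.1

By Lemmas B.1 and B.2, Lemma A.4 applies with $\kappa=c=2$. So every sequence with $L$ entries and sum $S$ is $(7+\log LS)$-forced. Put $t=\lfloor\log\Lambda(G)\rfloor+7$. Then the degree sequence of every shortest path of $G$ is $t$-forced.

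**Claim.** *Let $\mathcal R'$ be a rotation structure and let $d\equiv_{t+1}d'$ be darts of $\mathcal R$ and $\mathcal R'$. Then Lemma A.5 applies, and its bijection $\varphi$ is an isomorphism.*

For each vertex $v$, let $w_v$ be the route that follows a chosen shortest path from the tail of $d$ to $v$. Put $\delta=\deg v$. The route $w_v$ and all routes $w_v(\delta,\sigma^j)$ are $t$-forced. So Lemma A.5 applies, the dart $d'w_v$ has tail $\varphi(v)$, this vertex has degree $\delta$, and

$$\varphi\big(\operatorname{head}(dw_v\sigma^j)\big)=\operatorname{head}(d'w_v\sigma^j)\qquad\text{for all }j.$$

Thus $\varphi$ maps $N(v)$ onto $N(\varphi(v))$ and respects the cyclic order. As $v$ was arbitrary, the claim follows.

*Part (b).* Let $(x_1,x_2,x_3)\equiv_{t+2}(x_1',x_2',x_3')$. Pebbling a neighbor of $x_1$ gives darts $d,d'$ with tails $x_1,x_1'$ and $(d,x_2,x_3)\equiv_{t+1}(d',x_2',x_3')$. Then $(d,x_i)\equiv_t(d',x_i')$ for $i=1,2,3$. The isomorphism of the claim therefore maps each $x_i$ to $x_i'$.

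*Part (a).* Suppose that Duplicator survives $t+3$ rounds. The structure $\mathcal R$ satisfies the following sentences, each with at most four variables.

- $E$ is nonempty, symmetric and irreflexive, and each $T(u,\cdot,\cdot)$ is the graph of a permutation of $N(u)$. This has quantifier depth at most 4.
- Any neighbor of $u$ can be reached from any other in at most $\Delta$ steps of $T(u,\cdot,\cdot)$. By halving, this has depth at most $3+\lceil\log\Delta\rceil$.
- Any two vertices have distance at most $\operatorname{diam}(G)$. This has depth at most $2+\lceil\log\operatorname{diam}(G)\rceil$.

All these depths are at most $t+3$, since $\Lambda(G)\ge\max\{\Delta,\operatorname{diam}(G)\}$. By Theorem 3.1(1), $\mathcal R'$ satisfies the same sentences and is thus a rotation structure. Pebbling a dart $d$ takes two rounds and gives $d\equiv_{t+1}d'$. The claim yields $\mathcal R\cong\mathcal R'$, a contradiction. The numerical bounds follow from (1). □

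### B.4 Proof of Proposition 4.3

Here $\equiv_r$ refers to three pebbles on dart structures. Let $w$ be a word in $\sigma,\tau$ of length at most $2^r$. If $(d,e)\equiv_r(d',e')$ and $e=dw$, then $e'=d'w$. This follows by induction on $r$, pebbling the dart reached after half of $w$.

Put $r=\lceil\log3n\rceil$ and suppose that Duplicator survives $r+2$ rounds. Then $d\equiv_{r+1}d'$ for some darts $d,d'$. Every dart $e$ of $\mathcal D$ equals $dw_e$ for a word $w_e$ of length less than $3n$: follow a shortest path between the tails, spending at most $\deg v$ letters at each vertex $v$.

As in Lemma A.5, the condition $(d,e)\equiv_r(d',e')$ defines a bijection $\varphi$, and $\varphi(e)=d'w_e$. For $s\in\{\sigma,\tau\}$, the word $w_es$ has length at most $2^r$ and takes $d$ to $es$. Hence $\varphi(es)=d'w_es=\varphi(e)s$. So $\varphi$ is an isomorphism, a contradiction. □

## C PROOFS FOR ARBITRARY SURFACES

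### C.1 Short Routes

**Lemma C.1.** *Every sequence with at most three entries and maximum $M$ is $(\lceil\log M\rceil+6)$-forced.*

*Proof.* Write $\operatorname{dist}_u$ for distance in the link of $u$. If $(u,x,y)\equiv_r(u',x',y')$ and $j\le2^r$, halving shows that $\operatorname{dist}_u(x,y)\le j$ if and only if $\operatorname{dist}_{u'}(x',y')\le j$. So link distances up to $2^r$ are preserved.

Let $f=(u,y_1,y_2)\equiv_r f'=(u',y_1',y_2')$ be flags with $\delta=\deg u\le2^r$. We have

$$\delta=1+\max_{y\in N(u)}\big(\operatorname{dist}_u(y_1,y)+\operatorname{dist}_u(y_2,y)\big),$$

and all distances in this formula are at most $2^{r-1}$. Pebbling a maximizer in either structure shows that $\deg u'=\delta$. Let $\theta$ be the isomorphism between the two links with $\theta(y_i)=y_i'$.

Consider a step $s=(\delta,g)$ and write $fg=(u,v,a)$. Then $f'g=(u',\theta(v),\theta(a))$. A point of a cycle is determined by its distances to two points that are neither equal nor antipodal. Since $\delta\ge3$, the points $y_1,y_2$ are such a pair. Hence $(f,v)\equiv_r(f',v')$ implies $v'=\theta(v)$, and $s$ is $r$-forced.

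Next we show that

$$(f,z)\equiv_{r+3}(f',z')\quad\Longrightarrow\quad(fs,z)\equiv_r(f's,z').\tag{3}$$

Pebble $v$; the response is $\theta(v)$. Some $y_i$ is neither equal nor antipodal to $v$. Delete the other one and pebble $a$. Its distances to $y_i$ and $v$ force the response $\theta(a)$. Now delete $y_i$ and pebble the vertex $b$ with $Q(a,u,v,b)$. The response is the unique $b'$ with $Q(\theta(a),u',\theta(v),b')$. At most five vertices are pebbled at any time. Since $fs=(v,u,b)$ and $f's=(\theta(v),u',b')$, this proves (3).

For a route with at most three steps, apply (3) to all steps but the last. The last step is $\lceil\log M\rceil$-forced. □

### C.2 Halving with Five Pebbles

**Lemma C.2.** *If $(\delta_1,\dots,\delta_{q+1})$ and $(\delta_q,\dots,\delta_L)$ are $r$-forced, then $(\delta_1,\dots,\delta_L)$ is $(r+3)$-forced.*

*Proof.* As in Lemma B.2, it suffices to treat a route $w$ with the full profile, where $2\le q\le L-2$. Let $f=(y_0,y_1,y_2)$. Suppose that $fw$ ends at $y_*$ and that $(f,y_*)\equiv_{r+3}(f',y_*')$. Let $v_j$ be the tail of $fw_{<j}$.

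*Choice of the pivot.* For $i\in\{1,2\}$, let $f^i$ be the unique flag other than $f$ that agrees with $f$ in entries $0$ and $i$. The flags $f,f^1,f^2$ are distinct.

Suppose that $f^iw_{<p}$ ended at $v_p$ for both values of $i$ and both $p\in\{q,q+1\}$. Then the injective map $w_{<q+1}$ would send $f,f^1,f^2$ to three flags extending the dart $(v_{q+1},v_q)$. Only two such flags exist. We may therefore fix $i\in\{1,2\}$ and $p\in\{q,q+1\}$ such that $f^iw_{<p}$ does not end at $v_p$.

Use the notation of Appendix A.2 with this pivot, so that $e=fw_{<p}$ and $u=v_p$. The hypothesis of Lemma A.3 holds. Pebble $u$ to obtain

$$(y_0,y_1,y_2,y_*,u)\equiv_{r+2}(y_0',y_1',y_2',y_*',u').\tag{4}$$

*The set $X_0\cap X_i$ has at most one element.* Let $g\in P_0\cap P_i$. By Lemma A.2, $eg=hw_{<p}$ for a flag $h$ that agrees with $f$ in entries $0$ and $i$. As $eg$ has tail $v_p$, our choice excludes $h=f^i$. So $h=f$ and $g=1$. By Lemma A.3(2), $K_0\cap K_i=\{1\}$, and hence $|X_0\cap X_i|\le1$.

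*Any three of $X_0,X_1,X_2,X_*$ intersect.* In (4), delete the entry with the fourth index and pebble entry 1 of $e$. Let $v'$ be the response. For each pair $j,l$ among the three remaining indices, delete the third and pebble entry 2 of $e$. This gives a flag $e'_{jl}$ extending $(u',v')$ with

$$(y_j,y_l,e)\equiv_r(y_j',y_l',e'_{jl}).$$

By Lemma A.3(1), $e'_{jl}\in X_j\cap X_l$. There are three pairs and only two flags extending $(u',v')$, so two pairs yield the same flag. This flag lies in all three sets.

Consequently $X_0\cap X_1\cap X_2$ and $X_0\cap X_i\cap X_*$ are nonempty subsets of $X_0\cap X_i$. They must consist of the same flag, which then lies in all four sets. By Lemma A.3(3), $f'w$ ends at $y_*'$. □

### C.3 Proof of Theorem 5.1

Lemma A.4 applies with $\kappa=3$ and $c=7$. So every sequence with $L$ entries and sum $S$ is $(13+\log(3L^2S))$-forced. Take the degrees along a shortest path and append the degree of one further vertex. Then $S\le4n$. Also $L\le n$, because a shortest path in a graph of minimum degree at least three omits a vertex. Every such sequence is therefore $t$-forced for $t=\lfloor3\log n\rfloor+17$.

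Let $f\equiv_{t+1}f'$ be flags of $\mathcal L$ and of a layout structure $\mathcal L'$. Choose routes $w_v$ along shortest paths, and let $\varphi$ be the bijection of Lemma A.5. We show that $\varphi$ is an isomorphism.

Fix a vertex $v$ of degree $\delta$ and an element $g\in H_\delta$. Put $h=fw_vg$, and let $\tilde\delta$ be the degree of entry 1 of $h$. The entries of $h$ are reached from $f$ by the routes

$$w_v,\qquad w_v(\delta,g),\qquad w_v(\delta,g\sigma),$$

and those of $h\tau$ by

$$w_v(\delta,g),\qquad w_v(\delta,g)(\tilde\delta,1),\qquad w_v(\delta,g)(\tilde\delta,\sigma).$$

All these routes are $t$-forced. Hence $\deg\varphi(v)=\delta$ and, entrywise, $\varphi(h)=f'w_vg$ and $\varphi(h\tau)=\varphi(h)\tau$. So $\varphi$ maps the flags at $v$ onto the flags at $\varphi(v)$ and commutes with $\tau$. It therefore preserves $E$, $F$ and $Q$ in both directions.

*Part (a).* Suppose that Duplicator survives $t+4$ rounds. The local conditions on layout structures are expressible with five variables and depth 5. By halving, the statement that the graph and all its links have diameter at most $n$ is expressible with four variables and depth $3+\lceil\log n\rceil$. So $\mathcal L'$ is a layout structure. Pebbling a flag gives $f\equiv_{t+1}f'$, and thus $\mathcal L\cong\mathcal L'$, a contradiction.

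*Part (b).* Let $(x_1,\dots,x_4)\equiv_{t+3}(x_1',\dots,x_4')$ and fix a flag $f=(x_1,v,a)$. Pebble $v$, with response $v'$. For each pair $j,l\in\{2,3,4\}$, delete the entry with the third index and pebble $a$. This gives $(f,x_j,x_l)\equiv_{t+1}(f',x_j',x_l')$ for a flag $f'$ extending $(x_1',v')$. Two of the three pairs yield the same $f'$. The isomorphism associated with this $f'$ maps every $x_j$ to $x_j'$. □

## D LOWER BOUNDS

### D.1 Proof of Proposition 5.2

*Construction.* The vertex set is $\mathbb Z_6\times\mathbb Z_3$. The first component of a vertex $v$ is its *layer*, and we write $x_v$ for the second. Two vertices are adjacent when their layers differ by $\pm1$.

Let $F(u,v,a)$ hold when $v,a\in N(u)$ differ in both components. Each link is then $K_{3,3}$ minus a perfect matching, which is a 6-cycle. Fix $\varepsilon\in\{\pm1\}^{\mathbb Z_6}$. For vertices $a,u,v,b$ in layers $i-1,i,i+1,i+2$, let $Q(a,u,v,b)$ and $Q(b,v,u,a)$ hold when

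$$x_v-x_a=\varepsilon_i\,(x_b-x_u)\ne0.$$

No other tuple belongs to $Q$. This defines a layout structure $\mathcal L_\varepsilon$.

*Orientability.* The surface is orientable exactly when the links can be directed so that, whenever $Q(a,u,v,b)$ holds, $v$ follows $a$ around $u$ if and only if $b$ follows $u$ around $v$. A direction of the link of $u$ is specified by the amount $s(u)=\pm1$ that each step adds to the second component. The condition becomes $s(u)s(v)=\varepsilon_i$ for every edge $uv$ between layers $i$ and $i+1$. This is solvable if and only if $\prod_i\varepsilon_i=1$. Choose $\varepsilon$ with product $1$ and $\varepsilon'$ with product $-1$.

*Duplicator's strategy.* By Theorem 3.1(3), it suffices for her to survive forever in the bijective 4-pebble game on $\mathcal L_\varepsilon$ and $\mathcal L_{\varepsilon'}$. Let $\Gamma$ consist of the maps

$$(i,x)\mapsto(i,\ \alpha_{i\bmod2}\,x+\beta_{i\bmod2}),\qquad\alpha_0,\alpha_1\in\{\pm1\},\quad\beta_0,\beta_1\in\mathbb Z_3.$$

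Every such map preserves $E$ and $F$. As a map from $\mathcal L_\varepsilon$ to $\mathcal L_{\varepsilon'}$, it preserves the truth value of $Q$ on layers $i-1,\dots,i+2$ whenever $\alpha_0\alpha_1=\varepsilon_i\varepsilon_i'$.

Duplicator ensures that the pebbled pairs always agree with some $\gamma\in\Gamma$. After Spoiler lifts a pair, at most three remain. For each layer $j$ she selects a map $\gamma_j\in\Gamma$ that agrees with them, as follows.

- Suppose that $j$ and the layers of the three remaining pebbles are four distinct consecutive layers $i-1,\dots,i+2$. The index $i$ is then unique, and exactly one remaining pebble lies in a layer of the same parity as $j$. She modifies $\gamma$ on that parity class, choosing its sign so that $\alpha_0\alpha_1=\varepsilon_i\varepsilon_i'$ and its translation so that this pebble keeps its image.
- Otherwise she takes $\gamma_j=\gamma$.

She announces the bijection that equals $\gamma_j$ on layer $j$ for every $j$. If Spoiler plays in layer $j$, the new position agrees with $\gamma_j$, so it preserves $E$ and $F$. In the first case it preserves $Q$ by the choice of sign. In the second case no tuple of pebbled vertices lies in $Q$ in either structure. □

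### D.2 Proof of Proposition 6.1

Both examples use the same argument. Suppose that $\mathcal A$ and $\mathcal B$ have a common universe containing disjoint *columns* $C_1,\dots,C_\ell$, where $\ell=2^{r+1}\ge4$. Let $\rho$ permute each column. For $1\le c<\ell$, let $\rho_c$ act as $\rho$ on the columns after $C_c$ and as the identity elsewhere. Assume that each $\rho_c$, restricted to the complement of $C_c\cup C_{c+1}$, is a partial isomorphism from $\mathcal A$ to $\mathcal B$. We claim that Duplicator survives $r$ rounds of the bijective game.

She maintains an interval $I$ of unpebbled columns such that the pebbled pairs agree with $\rho_c$ whenever $c,c+1\in I$. Initially $I=\{1,\dots,\ell\}$. In each round she announces $\rho_c$, where $c$ is the last index of the first half of $I$. She then replaces $I$ with a half that avoids the new pebble. If $c',c'+1$ lie in this half, then $\rho_c$ and $\rho_{c'}$ differ only inside it, so the invariant persists. We have $|I|\ge2$ throughout the first $r$ rounds, which proves the claim.

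*(1) Trees.* Join a center $o$ to vertices $m_0,m_1,m_2$ and to leaves $(j,i)$ with $1\le j\le\ell$ and $i\in\mathbb Z_3$. Attach one, two and three further leaves to $m_0,m_1,m_2$, respectively, with the same rotations in both structures. Around $o$, put

$$m_i\to(1,i)\to\cdots\to(\ell,i)\to\begin{cases}m_{i+1}&\text{in }\mathcal A,\\ m_{i-1}&\text{in }\mathcal B.\end{cases}$$

Both rules define a single cycle. An isomorphism would fix $o$ and every $m_i$, since their degrees are unique. The $m_i$ occur in opposite cyclic orders, so $\mathcal A\not\cong\mathcal B$.

Take $C_j=\{j\}\times\mathbb Z_3$ and $\rho(j,i)=(j,i+2)$. Then $\rho_c$ preserves all edges, and it preserves all successors except those from $C_c$ to $C_{c+1}$. The claim applies, and $n=3\ell+10\le8\ell$ gives $r\ge\log n-4$.

*(2) Tori.* Start with the cylindrical square grid on $\{1,\dots,\ell\}\times\mathbb Z_4$. Close it to a quadrangulated torus by joining $(1,x)$ to $(\ell,x)$ in $\mathcal A$, and to $(\ell,x+1)$ in $\mathcal B$. Both tori inherit the orientation of the cylinder. The first graph is bipartite, while the second has a cycle of odd length $\ell+1$. So they are not isomorphic.

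Take $C_j=\{j\}\times\mathbb Z_4$ and $\rho(j,x)=(j,x+1)$. Apart from the faces between $C_c$ and $C_{c+1}$, the map $\rho_c$ carries the oriented faces of $\mathcal A$ bijectively to those of $\mathcal B$. Every tuple in $E$, $T$, $F$ or $Q$ is read off a single face, so the claim applies to both encodings. Here $n=4\ell$ and $r=\log n-3$. □
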